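# A Tight Communication Bound for Distributed Node Classification on High-Degree, Locally Subcritical Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed graph neural network (GNN) systems exchange node representations layer by layer, so their traffic grows linearly with depth. We ask how much of this traffic any method could avoid. We study the two-class stochastic block model with $n$ nodes, degree parameter $d\le n/\log n$ and constant signal-to-noise ratio $s$. Blocks of the adjacency matrix are assigned in advance to a constant number of machines. Each block is private or known to all, and each machine's view is below the Kesten–Stigum threshold.

If the features carry at most $\alpha$ nats per node, we prove that every protocol sending $B$ bits, **in any number of rounds**, has squared overlap with the labels at most $C(\alpha+d^{-1/6})e^{CB/n}$.

For the homogeneous model with $s>1$ and a small fraction $\alpha$ of labeled nodes, a quantized linear GNN matches this bound, provided $d$ is at least $\log^5n$ and at least a fixed positive power of $\min\{1/\alpha,n\}$. A small constant overlap then costs $\Theta(n\log\min\{1/\alpha,n\})$ bits. Without labels this is $\Theta(n\log n)$, although the answer has only $n$ bits. The bounded-degree case remains open.

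## 1 Introduction

*Graph Neural Networks* (GNNs) classify a node by combining evidence from its neighborhood. When a large graph is spread over several machines, part of this evidence must cross the network, and moving it can dominate the cost of learning.

Chai, Bai, Zhao and Cheng [1] sort distributed methods into two families. "*Partition-based*" methods [2] save traffic by dropping edges between machines, which loses information. "*Propagation-based*" methods [3, 4] keep these edges and pay for them. Their system, DIGEST, builds on historical embeddings [5] and periodically synchronizes stale representations, at a cost linear in the number of layers. Their convergence analysis, like those in [6, 7], concerns a particular algorithm. It leaves open the question behind the trade-off: **how many bits does a given accuracy require from the best possible method?**

Earlier lower bounds do not answer this. Distributed data-processing and geometric inequalities handle interactive protocols for estimation from independent samples [8, 9], including tensor PCA [10]. For graph clustering with a constant number of machines, the lower bound of [11] is $\Omega(n)$, the order of one layer of traffic. Other results restrict the algorithm to finite-alphabet messages on trees [12] or local streaming updates [13].

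The closest work is by Simchowitz, El Alaoui and Recht [14]. They show that finding a planted eigenvector takes $\Omega(\log n)$ matrix–vector queries, because the overlap grows at most geometrically. Kacham and Woodruff [15] prove a related round bound for general linear measurements. We borrow the geometric-growth viewpoint of [14], but allow every transmitted bit to be an arbitrary function of a machine's data. To our knowledge, this gives the first superlinear lower bound on total communication for weak recovery in a block model with unrestricted interaction.

Our contributions are:

- **Bounding the accuracy of every protocol.** When blocks are private or public and every machine's view is subcritical, the best possible squared overlap grows at most exponentially in $B/n$, starting from order $\alpha+d^{-1/6}$ (Theorem 1).
- **Matching the bound at high degree.** In the homogeneous model with $s>1$ and the degree conditions above, layer-by-layer propagation with $O(1)$ bits per node is optimal up to a constant factor (Theorems 2 and 3). For $1<s<\sqrt5-1$, this includes an even number of machines that each store all edges incident to their nodes.
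- **Developing an argument that accounts for when a bit is sent.** A bit contributes to our bound only in proportion to what is known about the labels during its phase of the protocol, even if later messages decode it.

## 2 Background and Problem Formulation

**Node classification.** The nodes are split into $T$ equal regions, and $a(v)$ is the region of $v$. The labels $\sigma\in\{\pm1\}^n$ are uniform. Fix $s>0$ and a symmetric nonnegative $T\times T$ matrix $\kappa$. For a pair $e=\{u,v\}$, put
$$\sigma_e=\sigma_u\sigma_v,\qquad w_e=\frac dn\,\kappa(a(u),a(v)),\qquad \lambda=\sqrt{s/d}<1 .$$
Given $\sigma$, the adjacency entries $A_e$ are independent Bernoulli variables with means $w_e(1+\lambda\sigma_e)$. The *homogeneous* case $\kappa\equiv1$ is the standard block model, whose Kesten–Stigum threshold is $s=1$. Other choices of $\kappa$ describe graphs with small cuts. Throughout, $d\le n/\log n$.

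Each node has a feature $x_v$, obtained by passing $\sigma_v$ independently through a common channel with $I(\sigma_v;x_v)\le\alpha$. Logarithms are natural. The main example is *label rate* $\alpha$, where $x_v=\sigma_v$ with probability $\alpha$ and $x_v=0$ otherwise.

We score an estimate $\hat\sigma\in\{\pm1\}^n$ by its squared overlap
$$\mathrm{Ov}=\mathbb E\big(\langle\hat\sigma,\sigma\rangle/n\big)^2 .$$
Its expected accuracy is at most $\frac12+\frac12\sqrt{\mathrm{Ov}}$, even after the better global sign is chosen.

**Distributed storage.** There are $M$ machines. A fixed symmetric map $o:[T]^2\to\{0,\dots,M\}$ assigns each block to an owner, where owner $0$ means that everyone knows the block. Let $G_m$ be the entries with owner $m$. Define
$$K_m(a,b)=\kappa(a,b)\,\mathbf 1\{o(a,b)\in\{0,m\}\},\qquad s_m=\frac sT\,\rho(K_m),$$
where $\rho$ is the spectral radius.

**Assumption 1 (local subcriticality).** $s_m<1$ for $m=1,\dots,M$.

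Two examples with $\kappa\equiv1$ are useful.

- *Block storage.* Take $T=M$ and give block $(a,b)$ to machine $1+((a+b)\bmod M)$. Then $s_m=s/M$, so the assumption holds for all $s<M$.
- *Halo storage.* Each machine holds an equal part of the nodes and all incident edges, as in DIGEST. With two machines the cut is public and $s_m=s(1+\sqrt5)/4$, so the assumption reads $s<\sqrt5-1$. Any even number of machines can be simulated by two, by merging each half.

**Protocols.** The features and model parameters are public. Machines broadcast one bit at a time, and the public history determines who speaks next. A bit may depend arbitrarily on the speaker's data, the history and randomness. After at most $B$ bits, each machine outputs labels for a fixed set of nodes assigned to it.

Local computation and reading are free. A training run followed by inference is therefore a protocol, with $B$ counting all pushed representations, gradients and parameters.

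Constants $c,C$ depend only on $T,M,\kappa,o,s$ and may change between occurrences.

**Challenges.** The labels contain only $n$ bits, so counting information cannot give a superlinear bound. Round lower bounds do not suffice, since every bit may occupy its own round. A bit-by-bit analysis is also difficult: a machine can send a long encrypted message and unlock it later with a short key.

## 3 Proposed Method

### 3.1 Propagation with constant-size messages

The matching protocol is a width-one linear GNN. It combines the noisy power method [16] with unbiased random rounding [17]. For $\kappa\equiv1$, let
$$\bar A=d^{-1/2}\Big(A-\frac dn(\mathbf 1\mathbf 1^\top-I)\Big),$$
and let $\bar A_m$ be its restriction to the blocks with owner $m$.

> **Algorithm 1: Quantized propagation**
>
> **Input:** depth $L$, label rate $\alpha$, constants $\eta,\omega,C_0,C_1$.
>
> 1. If $\alpha\ge C_0/n$, set $h^0=x$. Otherwise, machine 1 broadcasts a uniform $h^0\in\{\pm1\}^n$.
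> 2. For $t=0,\dots,L-1$, put $\Delta_t=\eta\|h^t\|/\sqrt n$ and do the following.
>    - **Push.** Machine $m$ rounds each coordinate of $\bar A_mh^t/\Delta_t$ to an adjacent integer, independently and without bias. It broadcasts the result $k_m$. If $h^t=0$ or $\|k_m\|>C_1\sqrt n$, it uses $k_m=0$.
>    - **Pull.** Everyone sets $h^{t+1}=\bar A_0h^t+\Delta_t\sum_{m=1}^Mk_m$.
> 3. Clip the coordinates of $\sqrt n\,h^L/\|h^L\|$ to $[-\omega,\omega]$, obtaining $y$ (take $y=0$ if $h^L=0$). Output independent signs with $\mathbb E\hat\sigma_v=y_v/\omega$.

### 3.2 Complexity analyses

Each pushed vector has $\ell_1$ norm at most $C_1n$. A unary code with sign bits describes it in $(C_1+2)n$ bits. Algorithm 1 therefore sends $O(nL)$ bits, with no extra logarithm for numerical precision.

## 4 Theoretical Analyses

We state the lower bound, the guarantee for Algorithm 1, and the resulting optimal cost. The appendix contains the proofs.

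### 4.1 Accuracy bound for arbitrary protocols

**Theorem 1.** *Under Assumption 1, there is a constant $C$ such that, for every feature channel with $I(\sigma_v;x_v)\le\alpha$, every $B$-bit protocol satisfies*
$$\mathrm{Ov}\le C\big(\alpha+d^{-1/6}\big)\,e^{CB/n}.$$

The proof cuts the transcript into phases of about $\delta n$ bits. It bounds a machine's log-likelihood ratio by a sum over phases. A phase contributes about $\sqrt\delta$ times the machine's posterior correlation at the end of that phase. Subcriticality bounds this correlation linearly in the log-likelihood ratios of the features and the other machines. For small $\delta$, the two inequalities give an upper bound that only doubles with each phase.

### 4.2 Guarantee for quantized propagation

Write $L^*=1+\log\min\{1/\alpha,n\}$.

**Theorem 2.** *Let $\kappa\equiv1$, $s>1$ and $\log^5n\le d\le n/\log n$, and let the label rate be $\alpha\in[0,1]$. There are a constant $\varepsilon_0>0$ and choices of the constants in Algorithm 1 such that, for large $n$, a depth $L=O(L^*)$ gives $\mathrm{Ov}\ge\varepsilon_0$.*

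### 4.3 Optimal communication cost

**Theorem 3.** *In the setting of Theorem 2, fix $\beta>0$ and $\varepsilon\in(0,\varepsilon_0]$, and suppose that $d\ge\min\{1/\alpha,n\}^\beta$. Suppose also that either*

1. *Assumption 1 holds, or*
2. *the storage is halo storage, $M$ is even and $s<\sqrt5-1$.*

*Once $L^*$ exceeds a constant, the fewest bits with which any protocol attains $\mathrm{Ov}\ge\varepsilon$ is*
$$\Theta(nL^*).$$
*Here the constants may also depend on $\beta$ and $\varepsilon$.*

Under these conditions, no use of staleness, sampling or coding saves more than a constant factor over Algorithm 1.

In case 2, any $L$-layer GNN that updates $b$-bit node states from neighboring states is a protocol with $O(nLb)$ bits. It therefore needs $Lb=\Omega(L^*)$ to reach squared overlap $\varepsilon$, whatever its update functions are.

## 5 Conclusion

For locally subcritical block models of high degree, we determined the order of the communication needed for nontrivial node classification. A logarithmic number of layer-sized exchanges is necessary, and it suffices in the homogeneous model above the threshold.

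The result has four limits.

- For bounded degree, Theorem 1 gives at most order $n\log d$, and we do not determine the optimal cost.
- For homogeneous halo storage, we prove the lower bound only when $s<\sqrt5-1$.
- The storage is fixed before the graph is drawn, so partitions computed from the realized edges are not covered.
- The constants are not optimized, and constant-factor savings in real systems remain possible.

## A Appendix: Theoretical Proof

### A.1 Proof of Theorem 1

**Preliminaries.** Fixing the random seeds makes the protocol deterministic. By enlarging the final constant, we may assume that $B\le n\log d$ and that $d$ exceeds any given constant. Then $n$ is large and $w_e\le1/2$. We ignore pairs with $w_e=0$. Put
$$f=nd^{-1/6}\ge n^{5/6}.$$

Let $P$ be the joint law of all variables. Let $P_\sigma$ be the law of the edges given $\sigma$, and $P_\varnothing$ their law when $\lambda=0$. Define
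$$\tilde A_e=\frac{A_e-w_e}{1-w_e}\in[-1,1],\qquad \Lambda_m(\sigma)=\frac{P_\sigma(G_m)}{P_\varnothing(G_m)}=\prod_{e\text{ owned by }m}(1+\lambda\sigma_e\tilde A_e).$$
Under $P_\varnothing$, the variable $\tilde A_e$ has mean $0$ and variance $w'_e=w_e/(1-w_e)$. The log-likelihood ratio of the features is $\iota=\sum_v\log(2P(\sigma_v\mid x_v))$.

Let $\delta\in(0,1)$ be a constant chosen later, and put $b=\lceil\delta n\rceil\le2\delta n$. Pad the transcript to $J^*=\lceil B/b\rceil$ phases of $b$ bits. Let $\Pi_j$ consist of $x$, $G_0$ and the first $j$ phases.

Let $R_{m,j}$ be the set of values of $G_m$ consistent with the bits machine $m$ sent in $\Pi_j$. Define
$$\ell_{m,j}=\log\frac{P_\sigma(R_{m,j})}{P_\varnothing(R_{m,j})}.$$
Then $\ell_{m,0}=0$ and $\ell_{m,j}\le n^2$.

By the usual rectangle property, the private inputs producing $\Pi_j$ form the set $\prod_mR_{m,j}$. These inputs are independent given $\sigma$, which yields two facts.

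**(R1)** Given $(\sigma,\Pi_j)$, the law of $G_m$ is $P_\sigma(\cdot\mid R_{m,j})$.

**(R2)** Let $V=(\Pi_j,G_m)$. Let $\nu$ be its law when the graph is drawn from $P_\varnothing$, independently of $x$. Then
$$P(\sigma,dV)=2^{-n}\Lambda_0(\sigma)\Lambda_m(\sigma)\exp\Big(\iota+\sum_{m'\in[M]\setminus\{m\}}\ell_{m',j}\Big)\nu(dV).$$

The first lemma is the main new step.

**Lemma 1.** *Fix a machine $m$ and an event $E$ with $P(E)\ge n^{-2}$. Put $Q=P(\cdot\mid E)$ and*
$$F_j^2=\mathbb E_Q\big\|\mathbb E_Q[\sigma\sigma^\top\mid\Pi_j,G_m]\big\|_F^2 .$$
*For every $J\le J^*$, with $C$ independent of $\delta$,*
$$\mathbb E_Q\,\ell_{m,J}\le C(F_0+f)+C\sqrt\delta\sum_{j=1}^J(F_j+f).$$

*Proof.* Expectations, entropies and mutual informations are under $Q$ unless marked otherwise. Note that $\mathrm{KL}(Q\|P)\le2\log n$. Order the pairs owned by $m$, and let $A_{<e}$ be the entries of $G_m$ preceding $e$. Define
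$$r_e^j=\mathbb E[\sigma_e\mid\Pi_j,A_{<e}],\qquad p_e^j=\mathbb E[A_e\mid\Pi_j,A_{<e}],\qquad p_e^{-1}=w_e .$$

*Step 1: reveal one entry at a time.* Write $R=R_{m,J}$. Since $G_m\in R$,
$$\ell_{m,J}=\log\Lambda_m(\sigma)+\log P_\varnothing(G_m\mid R)-\log P_\sigma(G_m\mid R).$$
Gibbs' inequality gives $\mathbb E\log P_\varnothing(G_m\mid R)\le-H(G_m\mid\Pi_J)$. By (R1) and the chain rule for relative entropy,
$$-\mathbb E\log P_\sigma(G_m\mid R)\le H(G_m\mid\sigma,\Pi_J)+2\log n .$$
Hence
$$\mathbb E\,\ell_{m,J}\le\mathbb E\log\Lambda_m(\sigma)-I(\sigma;G_m\mid\Pi_J)+2\log n. \tag{1}$$

For either value of $A_e$, the function
$$\sigma\mapsto Q(\sigma\mid\Pi_J,A_{<e})\,\frac{1+\lambda\sigma_e\tilde A_e}{1+\lambda r_e^J\tilde A_e}$$
is a probability distribution. Gibbs' inequality, used as in [18], therefore gives
$$I(\sigma;A_e\mid\Pi_J,A_{<e})\ge\mathbb E\log\frac{1+\lambda\sigma_e\tilde A_e}{1+\lambda r_e^J\tilde A_e}.$$
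Sum over $e$ and substitute into (1). The numerators cancel $\log\Lambda_m$. Using $\log(1+y)\le y$, we obtain
$$\mathbb E\,\ell_{m,J}\le\lambda\sum_e\mathbb E[r_e^J\tilde A_e]+2\log n. \tag{2}$$

*Step 2: separate the phases.* By the tower property,
$$\mathbb E[r_e^J(A_e-w_e)]=\mathbb E[\sigma_e(p_e^J-w_e)]=\sum_{j=0}^J\mathbb E[r_e^j(p_e^j-p_e^{j-1})]. \tag{3}$$
The last equality holds because $p_e^j-p_e^{j-1}$ is determined by $(\Pi_j,A_{<e})$. Thus term $j$ involves only the posterior at phase $j$.

*Step 3: bound the movement of the edge probabilities.* Let $\mathrm{kl}$ denote Bernoulli relative entropy, and put
$$b_j=\sum_e\mathbb E\,\mathrm{kl}(p_e^j\|p_e^{j-1}),\qquad \mathcal K_j=\sum_e\mathbb E\,\mathrm{kl}(p_e^j\|w_e).$$
By the chain rule, $\mathcal K_j=\mathbb E\,\mathrm{KL}(Q(G_m\mid\Pi_j)\|P_\varnothing)$ for $j\ge0$. For $j\ge1$ it also gives
$$b_j=I(G_m;\Pi_j\mid\Pi_{j-1})\le b,\qquad \mathcal K_j=\mathcal K_{j-1}+b_j .$$
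For $j=0$, conditioning also on $\sigma$ can only increase the relative entropy. By (R1) and Jensen's inequality,
$$b_0=\mathcal K_0\le2\log n+\mathbb E\log\Lambda_m\le4\log n+\log\mathbb E_P\Lambda_m\le Cn,$$
because $\mathbb E_P\Lambda_m=\prod_e(1+\lambda^2w'_e)$. Consequently $\mathcal K_j\le Cn\log d$ for all $j\le J^*$.

*Step 4: bound each phase.* For $p,p',w\in[0,1]$,
$$(p'-p)^2\le2(p+p')\,\mathrm{kl}(p'\|p),\qquad p\le2w+\mathrm{kl}(p\|w).$$
The first inequality follows from $\mathrm{kl}(p'\|p)\ge(\sqrt{p'}-\sqrt p)^2$. The second follows from the variational bound $p\le\mathrm{kl}(p\|w)+\log(1+(\mathrm e-1)w)$.

Jensen's inequality gives $\sum_e\mathbb E(r_e^j)^2\le F_j^2$. Since $|r_e^j|\le1$ and $\lambda^2w_e\le C/n$, the second inequality yields
$$\lambda^2\sum_e\mathbb E\big[(r_e^j)^2(p_e^j+p_e^{j-1})\big]\le\frac{CF_j^2}{n}+\frac{Cn\log d}{d}\le\frac{C(F_j+f)^2}{n}.$$
The first inequality and Cauchy–Schwarz now give
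$$\lambda\sum_e\mathbb E\big|r_e^j(p_e^j-p_e^{j-1})\big|\le C\sqrt{b_j/n}\,(F_j+f).$$
Insert this into (2) and (3), using $1/(1-w_e)\le2$ and $\log n\le f$. ∎

The second lemma shows that a subcritical machine amplifies outside information by at most a constant factor. Its proof extends the two-sample second-moment calculation familiar from [19] to many samples.

**Lemma 2.** *Suppose $s_m<1$. Let $V$ determine $(G_0,G_m)$, and let $\nu$ be a law of $V$ under which these entries have law $P_\varnothing$. Write $\Lambda=\Lambda_0\Lambda_m$. If $D\ge0$ and a probability law $Q$ satisfies*
$$Q(\sigma,dV)\le e^D2^{-n}\Lambda(\sigma)\,\nu(dV),$$
*then*
$$\mathbb E_Q\big\|\mathbb E_Q[\sigma\sigma^\top\mid V]\big\|_F^2\le C(D+f)^2 .$$

*Proof.* Put $\gamma=(1-s_m)/3$ and $k=\lfloor c_0n/(D+f)\rfloor$, for a small constant $c_0$ chosen below. If $k<2$, the claim holds because the Frobenius norm is at most $n$. Otherwise, note that $kD\le c_0n$, $k\le c_0d^{1/6}$ and $k\lambda\le1$.

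Draw $V$ from $Q$, and then draw $\sigma^1,\dots,\sigma^k$ independently from $Q(\cdot\mid V)$. The quantity to be bounded equals $\mathbb E\langle\sigma^1,\sigma^2\rangle^2$. For $S\subseteq[k]$ with $|S|\ge2$, define
$$X_a^{ij}=\frac Tn\sum_{v:\,a(v)=a}\sigma_v^i\sigma_v^j,\qquad Z_S=\frac1T\sum_{a}\ \sum_{\substack{i<j\\ i,j\in S}}(X_a^{ij})^2 .$$

*Step 1: compare with uniform labels.* Call $V$ *typical* if $(dQ/d\nu)(V)\ge1/n$. This fails with probability at most $1/n$. For typical $V$, we have $Q(\sigma\mid V)\le ne^D2^{-n}\Lambda(\sigma)$.

Apply the hypothesis to one sample and this bound to the others. The probability that $V$ is typical and $(\sigma^i)_{i\in S}$ takes a specified value is then at most
$$(ne^D)^k\,2^{-n|S|}\,\mathbb E_\varnothing\prod_{i\in S}\Lambda(\sigma^i). \tag{4}$$

For each pair $e$ visible to $m$, expand the product and use $|\mathbb E_\varnothing\tilde A_e^r|\le w'_e$ for $r\ge3$:
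$$\mathbb E_\varnothing\prod_{i\in S}(1+\lambda\sigma_e^i\tilde A_e)\le1+\lambda^2w'_e\sum_{i<j}\sigma_e^i\sigma_e^j+w'_e(k\lambda)^3 .$$
The last terms sum over $e$ to at most $Cc_0^3n$.

For the middle terms, let $K'=K_m/(1-d\kappa/n)$ entrywise. Since $d/n\le1/\log n$, we have $s\rho(K')/T\le1-2\gamma$ for large $n$. Adding the nonnegative diagonal terms gives
$$\sum_e\lambda^2w'_e\sigma_e^i\sigma_e^j\le\frac{sn}{2T^2}\sum_{a,a'}K'(a,a')X_a^{ij}X_{a'}^{ij}\le(1-2\gamma)\frac n{2T}\sum_a(X_a^{ij})^2 .$$
Therefore
$$\mathbb E_\varnothing\prod_{i\in S}\Lambda(\sigma^i)\le\exp\big((1-2\gamma)nZ_S/2+Cc_0^3n\big). \tag{5}$$

*Step 2: exclude intermediate overlaps.* Let $Y=\sum_{i<j}\xi^{ij}\epsilon_i\epsilon_j$ for independent uniform signs $\epsilon_i$. It has mean zero and variance $\|\xi\|^2=\sum_{i<j}(\xi^{ij})^2$. Hypercontractivity [20, Theorem 9.21] states that $\|Y\|_r\le(r-1)\|\xi\|$ for $r\ge2$. Hence
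$$\mathbb Ee^Y\le1+\|\xi\|^2/2+\sum_{r\ge3}(\mathrm e\|\xi\|)^r .$$
There is thus a constant $\zeta>0$ such that
$$\log\mathbb Ee^Y\le(1+\gamma)\|\xi\|^2/2\quad\text{whenever }\|\xi\|^2\le T\zeta .$$
With only two signs this holds for all $\xi$, since $\cosh y\le e^{y^2/2}$.

Suppose for a moment that the $\sigma^i$, $i\in S$, are independent and uniform. Apply Chernoff's bound in each region $a$, with $\xi$ equal to a specified value of $X_a$. The array $X$ takes the specified value with probability at most
$$\exp\big(-(1-\gamma)nZ_S/2\big), \tag{6}$$
provided that this value has $Z_S\le\zeta$ or that $|S|=2$.

Return to the posterior samples. Call $S$ *bad* if $\zeta/3\le Z_S\le\zeta$, or if $|S|=2$ and $Z_S>\zeta$. There are at most $2^k$ sets and at most $(n+1)^{Tk^2}$ arrays for each. By (4)–(6),
$$\Pr(V\text{ is typical and some }S\text{ is bad})\le2^k(n+1)^{Tk^2}(ne^D)^k\,e^{Cc_0^3n-\gamma\zeta n/6}.$$
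Since $kD\le c_0n$ and $k\le n^{1/6}$, this is at most $1/n$ when $c_0$ is small and $n$ is large.

*Step 3: exclude large overlaps.* From any set of $r\ge3$ samples, one can delete a sample while retaining at least a fraction $1-2/r\ge1/3$ of $Z_S$. If $Z_{[k]}>\zeta$, keep deleting until $Z_S\le\zeta$ or two samples remain. The resulting set is bad.

Thus $Z_{[k]}\le\zeta$ with probability at least $1-2/n$. Since $\sum_{i<j}\langle\sigma^i,\sigma^j\rangle^2\le n^2Z_{[k]}$, symmetry gives
$$\mathbb E\langle\sigma^1,\sigma^2\rangle^2\le\frac{\zeta n^2}{\binom k2}+2n\le C(D+f)^2. \qquad∎$$

**Proof of the theorem.** Put $u=\alpha n+f$ and $\mathcal G=\{\iota\le u\}$. The summands of $\iota$ are independent and have mean at most $\alpha$. Their second moments are bounded, because $p\log^2(2p)$ is bounded on $(0,1]$. Chebyshev's inequality gives
$$P(\mathcal G^c)\le Cn/f^2\le Cn^{-2/3}.$$

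Let $u_j=\Gamma2^ju$ for a constant $\Gamma\ge1$, and write $\ell_j^{\max}=\max_m\ell_{m,j}$. We show that, with high probability, $\ell_j^{\max}\le u_j$ for all $j$. On $\mathcal G$, a first violation belongs to one of the events
$$E_{m,J,i}=\mathcal G\cap\{\ell_j^{\max}\le u_j\text{ for }j<J\}\cap\{u_i<\ell_{m,J}=\ell_J^{\max}\le u_{i+1}\},$$
where $1\le J\le J^*$ and $i\ge J$.

Suppose that one of these events has probability at least $n^{-2}$, and let $Q$ be the law conditioned on it. By (R2), Lemma 2 applies to $V=(\Pi_j,G_m)$ with
$$D=u+2\log n+\begin{cases}0,&j=0,\\ Mu_j,&0<j<J,\\ Mu_{i+1},&j=J.\end{cases}$$
So $F_0\le Cu$, $F_j\le Cu_j$ for $0<j<J$, and $F_J\le Cu_i$. Since $\sum_{j<J}u_j\le u_i$, Lemma 1 gives
$$u_i<\mathbb E_Q\,\ell_{m,J}\le C'u+C'\sqrt\delta\,u_i,$$
where $C'\ge1$ depends on neither $\Gamma$ nor $\delta$. Choose $\Gamma=C'$ and $\delta=(2C')^{-2}$. The right side is then at most $u_i$, a contradiction.

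Only $O(\log^2n)$ of these events are nonempty, because $\ell_{m,j}\le n^2$. Hence the event $E^*=\mathcal G\cap\{\ell^{\max}_{J^*}\le u_{J^*}\}$ has probability at least $1-Cn^{-2/3}$.

Finally, let $Q=P(\cdot\mid E^*)$. Let $\hat\sigma^{(m)}$ be machine $m$'s output, extended by zeros. It is determined by $V=(\Pi_{J^*},G_m)$ and has squared norm at most $n$. By (R2) and Lemma 2,
$$\mathbb E_Q\langle\hat\sigma^{(m)},\sigma\rangle^2\le n\,\mathbb E_Q\big\|\mathbb E_Q[\sigma\sigma^\top\mid V]\big\|_F\le Cn\,u_{J^*}.$$
Summing over the $M$ machines with Cauchy–Schwarz, we conclude that
$$\mathrm{Ov}\le C\,u_{J^*}/n+Cn^{-2/3}\le C(\alpha+d^{-1/6})\,2^{B/(\delta n)}. \qquad∎$$

### A.2 Proof of Theorem 2

**Spectral gap.** We use the standard rank-one perturbation argument [22]. Condition on $\sigma$, and put $z=\sigma/\sqrt n$ and $W=\bar A-\mathbb E[\bar A\mid\sigma]$. Then
$$\bar A=W+\sqrt s\,zz^\top-(\sqrt s/n)I .$$
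For a graph with independent edges and maximum expected degree $d_{\max}\gg\log^4n$, one has $\|A-\mathbb EA\|\le(2+o(1))\sqrt{d_{\max}}$ with high probability [21]. Here $d_{\max}\le d(1+\lambda)$ and $\lambda\to0$, so $\|W\|\le2+o(1)$.

The off-diagonal entries of $W$ are centered, have variance $(1+o(1))/n$, and are bounded by $d^{-1/2}$. For fixed $k$, expand $z^\top W^kz$ over walks.

- Closed walks contribute $n^{-1}\mathbb E\operatorname{tr}W^k$ to the mean. By Wigner's theorem, this tends to the $k$-th semicircle moment.
- An open walk with nonzero mean uses every edge at least twice and some edge at least three times. With $r$ distinct edges it has at most $r+1$ vertices. These walks contribute $O(n^{-1}n^{r+1}n^{-r}d^{-1/2})=o(1)$.
- Only pairs of walks that share an edge contribute to the variance. Their union is connected, so the same count gives $O(1/n)$.

With the norm bound, this shows that for each fixed $y>2$, in probability,
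$$z^\top(y-W)^{-1}z\to\frac{y-\sqrt{y^2-4}}2 .$$
A number $y>\|W\|$ is an eigenvalue of $W+\sqrt s\,zz^\top$ exactly when the left side equals $1/\sqrt s$. The limiting equation has the root $\sqrt s+1/\sqrt s=:2+4g$, where $g>0$.

By monotonicity and interlacing, with high probability the top eigenvalue of $\bar A$ is at least $2+3g$, and all others have absolute value at most $2+g$. The top unit eigenvector $\psi$ satisfies $2+3g\le\|W\|+\sqrt s\langle\psi,z\rangle^2$. Hence $|\langle\psi,z\rangle|\ge c_1$, where $c_1^2=2g/\sqrt s$.

Fix such a graph. Each $\bar A_m$ is a sum of at most $T^2$ submatrices of $\bar A$, so $\|\bar A_m\|\le T^2(\sqrt s+3)$. With $C_1=1+T^2(\sqrt s+3)/\eta$, no message exceeds the size limit.

**Initialization.** Let $\tau_t$ be the tangent of the angle between $h^t$ and the line spanned by $\psi$. Take $C_0=16/c_1^2$.

If $\alpha\ge C_0/n$, then $\langle\psi,x\rangle$ has variance at most $\alpha$ and mean of absolute value at least $c_1\alpha\sqrt n$. Also $\mathbb E\|x\|^2=\alpha n$. By the Chebyshev and Markov inequalities, $\tau_0^2\le16/(c_1^2\alpha)$ with probability at least $1/2$.

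Otherwise, the Paley–Zygmund inequality gives $\langle\psi,h^0\rangle^2\ge1/2$, and so $\tau_0^2\le2n$, with probability at least $1/12$. In both cases $\tau_0^2\le C\min\{1/\alpha,n\}$ with probability at least $1/12$. Condition on such a start.

**Iteration.** Write $h^{t+1}=\bar Ah^t+\chi_t$. Then $\|\chi_t\|\le M\eta\|h^t\|$. Given the past, $\langle\psi,\chi_t\rangle$ has mean zero and variance at most $M\Delta_t^2$.

Say that step $t$ *fails* if $|\langle\psi,\chi_t\rangle|>\frac g2|\langle\psi,h^t\rangle|$. By Chebyshev's inequality, its conditional failure probability is at most
$$\frac{4M\eta^2(1+\tau_t^2)}{g^2n}.$$
If $M\eta\le g$, a step that does not fail gives
$$\tau_{t+1}\le\theta\tau_t+M\eta,\qquad\theta=\frac{2+2g}{2+5g/2}<1 .$$
Until the first failure, therefore, $\tau_t\le\theta^t\tau_0+M\eta/(1-\theta)$.

Choose $L=O(L^*)$ and $\eta$ small enough that this bound is at most $c_1/4$ at $t=L$. The total failure probability is at most $C\eta^2(\tau_0^2+L)/n$, which is at most $1/2$ after decreasing $\eta$. If no step fails, then $|\langle z,h^L\rangle|\ge c_1\|h^L\|/2$.

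**Rounding.** The vector $\sqrt n\,h^L/\|h^L\|$ has squared norm $n$, so clipping changes it by at most $n/\omega$ in $\ell_1$ norm. With $\omega=4/c_1$, we get $|\langle y,\sigma\rangle|\ge c_1n/4$. By Jensen's inequality, the conditional squared overlap of the output is at least $(c_1^2/16)^2$. All the required events occur together with probability at least $1/24-o(1)$. ∎

### A.3 Proof of Theorem 3

For the upper bound, apply Theorem 2 and Section 3.2. Under halo storage, first assign each block to one of the machines that holds it.

For the lower bound under halo storage, merge the machines into two equal groups. These groups can simulate the protocol at no additional cost, and they satisfy Assumption 1 because $s<\sqrt5-1$. So Theorem 1 applies in both cases.

Label rate $\alpha$ gives $I(\sigma_v;x_v)=\alpha\log2\le\alpha$. With $\beta'=\min\{1,\beta/6\}$, the degree condition then yields
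$$\varepsilon\le C(\alpha+d^{-1/6})e^{CB/n}\le2C\,e^{-\beta'(L^*-1)+CB/n}.$$
Thus
$$B\ge\frac nC\Big(\beta'(L^*-1)-\log\frac{2C}{\varepsilon}\Big),$$
which is $\Omega(nL^*)$ once $L^*$ exceeds a constant. ∎
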